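# A roughness threshold in the comparison theorem for scalar mean-field anticipated BSDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The comparison theorem of Guo, Xiong and Zheng for mean-field anticipated BSDEs places six restrictions on the driver. We decide which of them are necessary. We treat scalar equations with deterministic, time-independent Lipschitz drivers and common terminal data for $Z$. The anticipations are positive and continuous, and $t+\zeta(t)<T$ for some $t$. Five restrictions are always necessary. The remaining one excludes the law of the anticipated $Z$. It is necessary exactly when the occupation densities of $t+\zeta(t)$ fail a one-sided Lipschitz bound. For a modulus $\omega$ with $\omega(h)/\sqrt h$ nonincreasing, it is necessary for all $\zeta$ of modulus $O(\omega)$ if and only if $\int_0^1\omega(h)^{-2}dh=\infty$. Thus the six restrictions characterize comparison when $\zeta$ is $1/2$-Hölder, while certain rougher anticipations admit further order-preserving drivers.

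## 1 Introduction

This paper concerns the scalar mean-field anticipated backward stochastic differential equation (MFABSDE)

$$
\begin{cases}
-dY_t=\big(\mathbb E_t\mathbb E'[F(\Pi_t,\Pi'_t)]+\varphi_t\big)dt-Z_t\cdot dB_t,& t\in[0,T],\\
Y_t=\xi_t,\quad Z_t=\eta_t,& t\in[T,T+K],
\end{cases}\tag{1.1}
$$

where $\Pi_t=(Y_t,Z_t,Y_{t+\delta(t)},Z_{t+\zeta(t)})$ and a prime denotes an independent copy. The driver $F$ is a Lipschitz function of $(y,z,\hat y,\hat z,y',z',\hat y',\hat z')$. Hats mark the anticipated variables.

Equations of this type were introduced by Guo, Xiong and Zheng [7]. They combine the mean-field BSDEs of Buckdahn, Li and Peng [4] with the anticipated BSDEs of Peng and Yang [12]. The comparison theorem of [7] asks that $F$ be

- (i) independent of $z'$;
- (ii) nondecreasing in $y'$;
- (iii) nondecreasing in $\hat y$;
- (iv) independent of $\hat z$;
- (v) independent of $\hat z'$;
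- (vi) nondecreasing in $\hat y'$.

The first four restrictions come from [4, 12]. Restriction (v) is new in [7], where it is supported by the counterexample $F=-\hat z'$. We ask whether *every* driver that violates one of the restrictions violates comparison.

Throughout, $F$ is deterministic and independent of time, the two solutions being compared share $\eta$, and $\delta,\zeta$ satisfy Hypothesis 2.1 below. The answer is yes for (i)–(iv) and (vi) (Theorem 4.1). For (v) it depends on the fine structure of $\zeta$.

- Comparison can hold for a driver depending on $\hat z'$ if and only if the exponentially weighted occupation densities of $t+\zeta(t)$ are uniformly one-sided Lipschitz (Theorem 4.3). Theorem 4.2 finds all such drivers of the form $g(z)+\tilde g(\hat z')+by+ay'$.
- This is impossible if $\zeta$ is $1/2$-Hölder, or even has modulus $\sqrt{h|\log h|}$. For each $p>1/2$ it happens for some $\zeta$ of modulus $\sqrt h\,|\log h|^p$, uniformly close to a constant (Theorem 5.1).

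For these rough anticipations and $d=1$, the counterexample of [7] can be repaired: $F=-\hat z'+Mz+y'$ preserves order when $M$ is large. The reason is that $\mathbb EZ_r$ enters the time derivative of $\mathbb EY_r$, and the anticipated term integrates it against an occupation density. If that density is regular, the derivative can be moved onto it and absorbed by the $y'$ term.

About converse results for BSDEs, see Briand et al. [3]. Xu [13] obtained a necessary and sufficient condition for anticipated BSDEs without mean-field terms, assuming from the start that the anticipated $Z$ is absent. In [14] that term is allowed, but one driver must dominate the other pointwise at different values of it. Hao's comparison theorem for MFABSDEs with jumps [8] also excludes it. For forward equations depending on path and law, Huang, Liu and Wang [10] characterized order preservation by pointwise conditions on the coefficients. We know of no earlier comparison theorem in which the regularity of the anticipation plays a role.

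That regular occupation densities force irregular paths is a principle of Berman [2]; see also [6]. The smoothing effect of such paths on differential equations was developed by Catellier and Gubinelli [5]. To locate our threshold we adapt the construction of long increasing subsequences by Angel, Balka and Peres [1, Lemma 3.3], and we modify Peano's curve [11].

## 2 Preliminaries

Let $B$ be a $d$-dimensional Brownian motion on $[0,T+K]$ with augmented filtration $(\mathscr F_t)$, and put $\mathbb E_t=\mathbb E[\,\cdot\,|\mathscr F_t]$. The expectation $\mathbb E'$ acts on a copy $(\Omega',\mathbb P')$ of $(\Omega,\mathbb P)$. We write $H^2$ for the square integrable progressive processes, with norms $\|V\|_\nu^2=\mathbb E\int e^{\nu s}|V_s|^2ds$. We write $S^2$ for the continuous adapted processes with square integrable supremum. A dot denotes a time derivative. Set
$$\rho(t)=t+\delta(t),\qquad \tau(t)=t+\zeta(t).$$

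**Hypothesis 2.1.** The functions $\delta,\zeta$ are continuous on $[0,T]$ and bounded below by some $\mu>0$. Moreover:

- (C0) $\min\tau<T$;
- (C1) $\rho,\tau\le T+K$;
- (C2) the images of Lebesgue measure under $\rho$ and $\tau$ have densities bounded by a constant $L$.

Conditions (C1) and (C2) are equivalent to those of [7, 12]. Without (C0), the variables $\hat z,\hat z'$ would see only the datum $\eta$. Hypothesis 2.1 is in force from now on.

For bounded $w$ on $[0,T]$, let $\tau_\#w$ be the density of the image of $w(s)ds$ under $\tau$, so that $|\tau_\#w|\le L\|w\|_\infty$. Define $\rho_\#w$ likewise. The weighted occupation densities of $\tau$ are
$$\ell^\lambda_t=\tau_\#\big(e^{\lambda\,\cdot}\,1_{[t,T]}\big),\qquad \lambda\in\mathbb R,\ t\in[0,T].$$

**Definition 2.1.** The anticipation $\zeta$ satisfies **(O)** if there are $\lambda\in\mathbb R$ and $C\ge0$ such that, for every $t\in[0,T]$,
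$$\partial_r\ell^\lambda_t\le C\quad\text{in the sense of distributions on }(0,T).$$

In the proofs we also use (1.1) with drivers $f(t,x,x')$ that depend measurably on $\Omega\times\Omega'$. They are uniformly Lipschitz in $(x,x')$, and $f(\cdot,0,0)$ is square integrable.

**Lemma 2.1.** *For such $f$, and for $\xi\in S^2$ and $\eta,\varphi\in H^2$, equation (1.1) has a unique solution in $S^2\times H^2$, also on every $[t_0,T+K]$. Two solutions with the same $(\xi,\eta)$ satisfy, for large $\nu$,*
$$\|(Y^1-Y^2,Z^1-Z^2)\|_\nu^2\le C\nu^{-1}\|\varphi^1-\varphi^2\|_\nu^2 .$$
*The constants depend only on $T$, $L$ and the Lipschitz constant.*

This is the contraction argument of [12] and [7, Theorem 3.1]. By (C2), the map $(Y,Z)\mapsto\mathbb E_t\mathbb E'f(t,\Pi_t,\Pi_t')$ is Lipschitz for $\|\cdot\|_\nu$ uniformly in $\nu\ge0$, and the basic BSDE estimate applies.

**Definition 2.2.** A driver has the *comparison property* if
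$$\xi^1\ge\xi^2,\quad \eta^1=\eta^2,\quad \varphi^1\ge\varphi^2\quad\Longrightarrow\quad Y^1\ge Y^2 .$$
The class of such drivers is denoted by $\mathcal C$.

This covers the usual formulation with two drivers, because a solution for a driver $f_1\ge F$ solves (1.1) with a larger $\varphi$.

**Lemma 2.2** ([7, Theorem 3.3], scalar case). *A Lipschitz $F$ satisfying (i)–(vi) belongs to $\mathcal C$.*

## 3 Basic properties of order-preserving drivers

### 3.1 Stability

Part (b) below is a variant of the stability theorem of Hu and Peng [9].

**Lemma 3.1.**

(a) *If $f\in\mathcal C$ and $\varepsilon>0$, then $\varepsilon^{-1}(f(t,\varepsilon x,\varepsilon x')-f(t,0,0))\in\mathcal C$.*

(b) *Let $f_n\in\mathcal C$ have a common Lipschitz constant. Suppose that, for each $(Y,Z)\in H^2$, the processes $D^n_s=(f_n-f)(s,\Pi_s,\Pi'_s)$ are bounded in $L^2(ds\otimes\mathbb P\otimes\mathbb P')$, and that $\int_ID^n_sds\to0$ in $L^2(\mathbb P\otimes\mathbb P')$ for each interval $I$. Then $f\in\mathcal C$.*

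(c) *If $f\in\mathcal C$, $(y,z)\in H^2$ and $\pi_t=(y_t,z_t,y_{\rho(t)},z_{\tau(t)})$, then $f(t,\pi_t+x,\pi'_t+x')\in\mathcal C$.*

(d) *If $f\in\mathcal C$ and $k(y,\hat y,y',\hat y')$ is Lipschitz and nondecreasing in each variable, then $f+k\in\mathcal C$.*

*Proof.* Part (a) follows by rescaling the data.

(b) Let $(Y,Z)$ solve the equation with driver $f$, and put $R^n_t=\int_t^T\mathbb E_s\mathbb E'D^n_sds$. If $\mathbb EX^2=1$ and $M_s=\mathbb E_sX$, then
$$\mathbb E[XR^n_t]=\mathbb E\mathbb E'\int_t^TM_sD^n_sds.$$
Freeze $M$ at the left endpoints of a partition $(I_j)$ of $[t,T]$ with mesh $\Delta$. This changes $M$ by at most $\sqrt\Delta$ in $H^2$, so
$$\|R^n_t\|_{L^2}\le\sum_j\Big\|\int_{I_j}D^n_sds\Big\|_{L^2}+\sqrt\Delta\,\|D^n\|_{L^2}.$$
Hence $\|R^n_t\|_{L^2}\to0$ boundedly.

Let $(N^n,Q^n)$ be the adapted solution of $N^n_t=R^n_t-\int_t^TQ^n\cdot dB$, extended by zero after $T$. It tends to zero in $H^2$. The pair $(Y+N^n,Z+Q^n)$ solves the equation with driver $f_n$, the same $(\xi,\eta)$, and a free term that tends to $\varphi$ in $H^2$. By Lemma 2.1, the solutions for $f_n$ with data $(\xi,\eta,\varphi)$ converge to $(Y,Z)$. Inequalities pass to the limit.

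(c) If $dy=j\,dt+z\cdot dB$ with $j\in H^2$, adding $(y,z)$ maps solutions for the shifted driver to solutions for $f$, and preserves the order of the data. For fixed $z$, such processes $y$ are dense in $H^2$. Now apply (b).

(d) Treat $k$ as part of the free term and iterate, starting from zero. The iterates are ordered, and they converge by Lemma 2.1. ∎

**Lemma 3.2.** *If a Lipschitz $F$ belongs to $\mathcal C$, so does its convolution $F_\varepsilon$ with the Gaussian law $N(0,\varepsilon\,\mathrm{Id})$.*

*Proof.* Divide $[0,T+K]$ into $n$ equal blocks. Let $(y^n,z^n)$ vanish on the first block. On each later block, let it be an $N(0,\varepsilon\,\mathrm{Id})$ vector in $\mathbb R^{1+d}$ constructed from the increments of $B$ over the preceding block. By Lemma 3.1(c), $F(\pi^n_t+x,(\pi^n_t)'+x')\in\mathcal C$.

For $s>0$ and large $n$, the vector $(\pi^n_s,(\pi^n_s)')$ has law $N(0,\varepsilon\,\mathrm{Id})$. By (C2), the sets $\{s,\rho(s),\tau(s)\}$ and $\{\tilde s,\rho(\tilde s),\tau(\tilde s)\}$ are disjoint for almost every $(s,\tilde s)$. The vectors at $s$ and $\tilde s$ are then independent for large $n$. Computing second moments gives, for fixed $(x,x')$,
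$$\int_I\big[F(\pi^n_s+x,(\pi^n_s)'+x')-F_\varepsilon(x,x')\big]ds\to0\quad\text{in }L^2 .$$
The same convergence follows when $(x,x')$ is replaced by a finitely valued process that is piecewise constant in time. By density and the Lipschitz bound, it holds for $(\Pi_s,\Pi'_s)$. Apply Lemma 3.1(b). ∎

### 3.2 Reduction to deterministic equations

In this subsection $F\in\mathcal C$ is real analytic with $|\nabla F|\le\Lambda$, as $F_\varepsilon$ is. We name its partial derivatives by
$$(F_y,F_z,F_{\hat y},F_{\hat z},F_{y'},F_{z'},F_{\hat y'},F_{\hat z'})=(b,\sigma,c,\beta,a,\alpha,\chi,\theta).$$

A *background* consists of two bounded Borel deterministic paths $(y,z)$ and $(y',z')$ on $[0,T+K]$. They define $\pi,\pi'$ as in Lemma 3.1(c). Given a background, $b,\sigma,\dots$ are evaluated at $(\pi_t,\pi'_t)$, and $\bar b,\bar\sigma,\dots$ at $(\pi'_t,\pi'_t)$.

Let $h$ be bounded, Borel, $\mathbb R^d$-valued and zero after $T$. Let $\psi\ge0$ be bounded and Borel. Consider
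$$-\dot p=bp+\sigma\cdot v+c\,p(\rho)+\beta\cdot v(\tau)+\psi,\qquad v=hp, \tag{3.1}$$
where $p$ is a prescribed continuous nonnegative function on $[T,T+K]$.

**Lemma 3.3.**

(a) *The solution of (3.1) is nonnegative on $(0,T]$.*

(b) *Let $(p,v)$ solve (3.1) with barred coefficients. Put $S=ap+\chi p(\rho)+\alpha\cdot v+\theta\cdot v(\tau)$, and define $\bar S$ likewise. Let $q,u$ vanish on $[T,T+K]$ and solve*
$$
\begin{aligned}
-\dot q&=(\bar a+\bar b)q+(\bar c+\bar\chi)q(\rho)+\bar S,\\
-\dot u&=bu+c\,u(\rho)+aq+\chi q(\rho)+S .
\end{aligned}\tag{3.2}
$$
*Then $u\ge0$ on $(0,T]$. If $\pi=\pi'$, then $u=q$.*

*Proof.* Fix $t_0\in(0,T)$. Split $\Omega$ into $A_1,A_2\in\mathscr F_{t_0}$ with probabilities $\varepsilon_1,\varepsilon_2$. Take the process that vanishes before $t_0$ and afterwards equals $(y,z)$ on $A_1$ and $(y',z')$ on $A_2$. By Lemma 3.1(c), (a) and (b), the linearization of $F$ along this process belongs to $\mathcal C$.

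Put $\pi^1=\pi$ and $\pi^2=\pi'$, and let a superscript $ij$ mean evaluation at $(\pi^i,\pi^j)$. Let $\mathcal E$ be the stochastic exponential of $\int_{t_0}^\cdot h\cdot dB$, which is independent of $A_1$. On $[t_0,T+K]$ take the nonnegative data
$$\xi=\sum_i1_{A_i}p_i\mathcal E,\qquad \varphi=\sum_i1_{A_i}\psi_i\mathcal E,\qquad \eta=0,$$
and let $\varphi=0$ before $t_0$. By Itô's formula, the solution of the linearized equation is
$$U=\sum_i1_{A_i}(p_i\mathcal E+q_i),\qquad V=\sum_i1_{A_i}v_i\mathcal E,\qquad v_i=hp_i,$$
where $q_i=0$ on $[T,T+K]$ and
$$
\begin{aligned}
-\dot p_i&=\sum_j\varepsilon_j\big[b^{ij}p_i+\sigma^{ij}\cdot v_i+c^{ij}p_i(\rho)+\beta^{ij}\cdot v_i(\tau)\big]+\psi_i,\\
-\dot q_i&=\sum_j\varepsilon_j\big[b^{ij}q_i+c^{ij}q_i(\rho)+a^{ij}(p_j+q_j)+\chi^{ij}(p_j+q_j)(\rho)+\alpha^{ij}\cdot v_j+\theta^{ij}\cdot v_j(\tau)\big].
\end{aligned}
$$
Comparison with the zero solution gives $p_1+q_1=\mathbb E[U|A_1]\ge0$.

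Let $\varepsilon_1\to0$. If the data are placed on $A_1$ only, then $p_2=0$, $q_1\to0$ and $p_1\to p$, which proves (a). If they are placed on $A_2$ only, then $p_1=0$ and $(p_2,q_2,q_1)\to(p,q,u)$, so $u\ge0$. The last assertion follows from uniqueness. ∎

Integration by parts in (3.2) gives
$$u(t)=\int_t^T(n_tS+m_t\bar S)\,ds. \tag{3.3}$$
Here $n=n_t$ and $m=m_t$ vanish before $t$, satisfy $n(t)=1$ and $m(t)=0$, and solve
$$\dot n=bn+\rho_\#(cn),\qquad \dot m=an+(\bar a+\bar b)m+\rho_\#\big(\chi n+(\bar c+\bar\chi)m\big)$$
on $[t,T]$. By (C2) and Gronwall's inequality, $n_t$ and $m_t$ are bounded and Lipschitz on $[t,T]$, uniformly in $t$ and in the background. Changing the coefficients on a subset of $[t,T]$ of measure $\varepsilon$ changes $n_t,m_t$ uniformly by $O(\varepsilon)$.

## 4 Necessary and sufficient conditions for comparison

We shall repeatedly use the following choice. By (C0) there is $t\in(0,T)$ with $\tau(t)<T$. Fix it, and take $l<\mu$ so small that
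$$I=[t,t+l]\quad\text{satisfies}\quad \tau(I)\subset(0,T),\quad |\tau(I)|<\mu. \tag{4.1}$$
For $s\ge t$, both $\rho(s)$ and $\tau(s)$ lie to the right of $I$. Hence, for every point $(x,x')$, there is a continuous background with $(\pi,\pi')=(x,x')$ on $I$.

### 4.1 Five restrictions are necessary

**Theorem 4.1.** *Under Hypothesis 2.1, every deterministic, time-independent Lipschitz $F\in\mathcal C$ satisfies (i)–(iv) and (vi).*

*Proof.* Since $F_\varepsilon\to F$ uniformly, Lemma 3.2 allows us to assume that $F$ is analytic. We use Lemma 3.3 with $\psi=0$.

*Step 1: (i), (ii), (iii) and (vi).* Choose a continuous background for which $(\pi_T,\pi'_T)$ is an arbitrary given point. Note that $v(\tau(s))=0$ for $s$ near $T$.

If $p(T)=0$, $p(\rho(T))=1$ and $h=0$, then as $s\uparrow T$,
$$\frac{p(s)}{T-s}\to c(T)\ \text{ in part (a)},\qquad \frac{u(s)}{T-s}\to\chi(T)\ \text{ in part (b)}.$$
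So $c,\chi\ge0$. If $p(T)=1$, $p(\rho(T))=0$ and $h$ is constant on $[0,T]$, then $u(s)/(T-s)\to a(T)+\alpha(T)\cdot h$. Since $h$ is arbitrary, $a\ge0$ and $\alpha=0$.

*Step 2: (iv).* Suppose that $\beta_0=\beta(x,x')\ne0$. Take a continuous background equal to $(x,x')$ on the interval $I$ of (4.1). Prescribe $p=1$ on $[T,T+K]$, and for the moment regard $v$ in (3.1) as a given function. The solution $p^0$ for $v=0$ satisfies $p^0\ge e^{-\Lambda T}$, because $c\ge0$. Lemma 3.3(a) applies to a bounded $v$ whenever $p$ is bounded below by a positive constant on $\{v\ne0\}$, since we can then take $h=v/p$.

Assume first that $F_z\equiv0$. Let $v=M\beta_01_{\tau(I)}$ with $M\in\mathbb R$. By (4.1), $v(\tau(s))=0$ for $s\ge\min\tau(I)$, so $p=p^0$ on $\tau(I)$. Thus $p\ge0$ for all $M$. Being affine in $M$, the function $p$ is independent of $M$. The equation on $I$ then gives $M|\beta_0|^2=0$, a contradiction.

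If $F_z\not\equiv0$, analyticity allows us to choose $(x,x')$ so that also $\sigma_0=\sigma(x,x')\neq0$. For large $M$, choose an interval $E\subset\tau(I)$ with $|E|\le M^{-2}$ and $|I\cap\tau^{-1}(E)|>0$. Put $v=-M\beta_01_E$. By (C2) and Gronwall's inequality, $p=p^0+O(1/M)$ uniformly. Hence $h=v/p$ is bounded, and
$$\Sigma(s):=c\,p(\rho(s))+\beta_0\cdot v(\tau(s))<0\qquad\text{on }I\cap\tau^{-1}(E).$$
Choose a Lebesgue point $s_1$ of $\Sigma$ in the interior of $I$ with $\Sigma(s_1)<0$.

Now redefine $h=-N\sigma_0/|\sigma_0|^2$ on $I$. This changes neither $p$ to the right of $I$ nor $\Sigma$ on $I$. On $I$ the equation becomes $-\dot p=(b-N)p+\Sigma$. Therefore $Np(s_1)\to\Sigma(s_1)<0$ as $N\to\infty$, contradicting Lemma 3.3(a). ∎

### 4.2 Drivers depending on the anticipated $z'$

Let $F\in\mathcal C$ be analytic, so that now $\alpha=\beta=0$, and fix a background. Call $(v,\Phi)$ a *test pair* if $v$ is bounded and Borel, $\Phi\ge0$ is Lipschitz, both vanish after $T$, and $-\dot\Phi\ge\bar\sigma\cdot v$ a.e. on $[0,T]$.

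**Lemma 4.1.**

(a) *For each test pair and each $\varepsilon>0$, the barred equation (3.1) has, for suitable data, a positive solution $p$ with this $v$ such that*
$$\int_0^T(p+p(\rho))\,ds\le C\Big(\varepsilon+\int_0^T\Phi\,ds\Big).$$

(b) *Suppose that a bounded function $W$ satisfies*
$$\int_0^TW\cdot v\,dr+C\int_0^T\Phi\,dr\ge0\quad\text{for all test pairs}. \tag{4.2}$$
*Then $W=-\gamma\bar\sigma$ a.e. on $(0,T)$, with $\gamma\ge0$. Moreover $\partial_r\gamma\le C$ on every open subinterval on which $|\bar\sigma|$ is bounded away from zero. In particular, $\gamma$ has locally bounded variation there.*

(c) *For each $t\in(0,T)$, the function $W_t=\tau_\#(n_t\theta+m_t\bar\theta)$ satisfies (4.2).*

*In (a) and (c), $C$ depends only on $\Lambda,L,T$.*

*Proof.* (a) Let $R=\varepsilon$ on $[T,T+K]$ and
$$-\dot R=\Lambda(\Phi+R)+\Lambda(\Phi+R)(\rho).$$
Then $\varepsilon\le R\le C(\varepsilon+\int\Phi)$ by (C2) and Gronwall's inequality. The function $p=\Phi+R$ satisfies $-\dot p\ge\bar bp+\bar\sigma\cdot v+\bar c\,p(\rho)$. So it solves the barred equation with $h=v/p$ and a bounded $\psi\ge0$.

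(b) First take $\Phi=0$. Choosing $v$ orthogonal to $\bar\sigma$ shows that $W=-\gamma\bar\sigma$. Choosing $v=-\bar\sigma1_E$ for Borel sets $E$ shows that $\gamma\ge0$. Next take a smooth $\Phi\ge0$ supported in the given subinterval, and $v=-\dot\Phi\,\bar\sigma/|\bar\sigma|^2$. This gives $\int(\gamma\dot\Phi+C\Phi)\,dr\ge0$.

(c) Insert the solution from (a) in (3.3), use $u(t)\ge0$, and let $\varepsilon\to0$. ∎

For additive drivers we obtain an exact criterion.

**Theorem 4.2.** *Assume Hypothesis 2.1. Let $g,\tilde g$ be Lipschitz on $\mathbb R^d$, with $\tilde g$ nonconstant. Let $a,b\in\mathbb R$ and $\lambda=a+b$. The driver*
$$F=g(z)+\tilde g(\hat z')+by+ay'$$
*belongs to $\mathcal C$ if and only if there is $\kappa>0$ such that $\tilde g+\kappa g$ is constant and, for every $t\in[0,T)$,*
$$\kappa\,(\partial_r\ell^\lambda_t-b\,\ell^\lambda_t)\le a\,e^{\lambda r}\quad\text{in the sense of distributions on }(t,T). \tag{4.3}$$

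*Proof. Sufficiency.* Take ordered data, and put $U=Y^1-Y^2$, $V=Z^1-Z^2$ and $G=g(Z^1)-g(Z^2)$. Then $G=\varsigma\cdot V$ for a bounded progressive $\varsigma$, and $G=0$ after $T$. Define a deterministic function $q$ by
$$-\dot q=bq+a\,\mathbb EU_t-\kappa\,\mathbb EG_{\tau(t)},\qquad q(T)=0 .$$
The process $X=U-q$ solves the ordinary linear BSDE
$$-dX=(bX+\varsigma\cdot V+\varphi^1-\varphi^2)\,dt-V\cdot dB,\qquad X_T\ge0.$$
Hence $X\ge0$. Its mean $p=\mathbb EX$ is absolutely continuous and satisfies $\mathbb EG\le-\dot p-bp$. Since $-\dot q=\lambda q+ap-\kappa\mathbb EG_{\tau(t)}$,
$$e^{\lambda t}q(t)=\int_t^T\big(ae^{\lambda r}p-\kappa\ell^\lambda_t\,\mathbb EG_r\big)dr\ge\int_t^T\big(ae^{\lambda r}p+\kappa\ell^\lambda_t(\dot p+bp)\big)dr. \tag{4.4}$$
By (4.3), the bounded function $\ell^\lambda_t$ has bounded variation on $(t,T)$. It vanishes near $t$. Integrating by parts, the last integral equals
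$$\kappa\,\ell^\lambda_t(T-)\,p(T)+\int_{(t,T)}p\,\big[ae^{\lambda r}dr-\kappa(d\ell^\lambda_t-b\ell^\lambda_t\,dr)\big]\ge0 .$$
Thus $U=X+q\ge0$.

*Necessity.* Gaussian convolution preserves the form of $F$ and is injective on bounded functions, such as $\nabla\tilde g+\kappa\nabla g$. We may therefore assume that $g,\tilde g$ are analytic. Take $t$ as in (4.1) and a background with $\pi=\pi'$. Then $n_t+m_t=e^{\lambda(\cdot-t)}$ on $[t,T]$, so
$$W_t(r)=e^{-\lambda t}\ell^\lambda_t(r)\nabla\tilde g(z(r)),\qquad \bar\sigma(r)=\nabla g(z(r)).$$
For constant backgrounds, Lemma 4.1 gives $\nabla\tilde g(z)=-\kappa(z)\nabla g(z)$ with $\kappa(z)\ge0$.

Suppose that $\nabla g(z_1)$ and $\nabla g(z_2)$ are nonzero. Let $E\subset\{\ell^\lambda_t>0\}\cap(0,T)$ be compact, nowhere dense and of positive measure. Let $z(r)=z_1$ on $E$ and $z(r)=z_2$ elsewhere. By Lemma 4.1, both $\kappa(z(r))\ell^\lambda_t(r)$ and $\kappa(z_2)\ell^\lambda_t(r)$ have locally bounded variation. They agree on a dense open set, hence a.e., so $\kappa(z_1)=\kappa(z_2)$. Thus $\nabla\tilde g=-\kappa\nabla g$ for a constant $\kappa$, which is positive because $\tilde g$ is nonconstant.

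Finally, take a constant background with $\nabla g\ne0$, any positive smooth $p$, and $v=-(\dot p+bp)\nabla g/|\nabla g|^2$ on $[0,T]$. Lemma 3.3(b) says that the last integral in (4.4) is nonnegative for every $t>0$. Letting $p$ approach a nonnegative test function on $(t,T)$ gives (4.3). The case $t=0$ follows by passing to the limit. ∎

We now treat arbitrary drivers.

**Theorem 4.3.** *Under Hypothesis 2.1, the following are equivalent:*

(a) *some deterministic, time-independent Lipschitz $F\in\mathcal C$ depends on $\hat z'$;*

(b) *$\zeta$ satisfies (O).*

*More precisely, suppose that (O) holds with $\lambda=a+b$, where $a>0$. Then there is $\kappa_0>0$ such that*
$$g(z)-\kappa g(\hat z')+by+ay'+k(y,\hat y,y',\hat y')\in\mathcal C$$
*for all $\kappa\in(0,\kappa_0]$, all Lipschitz $g$, and all Lipschitz $k$ that are nondecreasing in each variable.*

*Proof.* If (O) holds and $a>0$, then (4.3) holds for small $\kappa$. The last assertion, and hence (a), follows from the sufficiency proof of Theorem 4.2 and Lemma 3.1(d).

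Conversely, assume (a). For small $\varepsilon$ the function $F_\varepsilon$ also depends on $\hat z'$. So we may assume that $F$ is analytic, with $\theta\not\equiv0$.

*Step 1: $\theta$ depends only on the anticipated variables.* Suppose that $(x,x')$ and $(\tilde x,\tilde x')$ have the same anticipated components, and that
$$\Delta=\theta(\tilde x,\tilde x')-\theta(x,x')\neq0.$$
Take a continuous background equal to $(x,x')$ on the interval $I$ of (4.1). For a compact nowhere dense set $E\subset\tau(I)$, form a second background as follows. On $I_E=I\cap\tau^{-1}(E)$, replace the values of the paths by the unanticipated components of $(\tilde x,\tilde x')$.

On $[t,T]$ the coefficients change only on $I_E$, and $|I_E|\le L|E|$. So $n_t,m_t$ change uniformly by $O(|E|)$. Also $n_t=1+O(l)$ and $m_t=O(l)$ on $I$. Let $W_t$ and $W^E_t$ correspond to the two backgrounds, and put $D=(W^E_t-W_t)\cdot\Delta$. If $l$ is small enough, independently of $E$, then almost everywhere
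$$|D|\le C|E|\ \text{ off }E,\qquad D\ge\tfrac12|\Delta|^2\,\tau_\#1_I-C|E|\ \text{ on }E. \tag{4.5}$$

On $(t+l,T)$, which contains $E$, both backgrounds have the same continuous $\bar\sigma$. By Lemma 4.1, $D=0$ a.e. on $\{\bar\sigma=0\}$. On the open set $\{\bar\sigma\ne0\}$, the same lemma shows that $D$ has a version that is continuous outside a countable set. The complement of $E$ is open and dense, so the first bound in (4.5) holds a.e. on $E$ as well.

For some $c_0>0$, the set $\{\tau_\#1_I\ge c_0\}$ has positive measure. It contains compact nowhere dense sets $E$ of arbitrarily small positive measure. For these sets the two bounds on $E$ contradict each other.

*Step 2: a constant background.* By Step 1 there is a constant background with $\theta\ne0$. All its coefficients are constant. If $\bar\theta\neq0$, replace $\pi$ by $\pi'$. We are then in one of two cases: $\pi=\pi'$, or $\bar\theta=0$.

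Fix a test pair, take $p$ from Lemma 4.1(a), and consider (3.2). In the first case $u=q$. In the second, Gronwall's inequality gives $\sup|q|\le C\int(p+p(\rho))$. In both cases $u\ge0$ and
$$-\dot u\le2\Lambda(u+u(\rho))+\theta\cdot v(\tau)+S_0,\qquad \int_0^T|S_0|\,ds\le C\Big(\varepsilon+\int_0^T\Phi\,ds\Big).$$
Put $\lambda=2\Lambda(1+L)$. By (C2) and $\rho(s)\ge s$,
$$\int_t^Te^{\lambda s}u(\rho(s))\,ds\le L\int_t^Te^{\lambda s}u(s)\,ds .$$
Therefore, for every $t\in(0,T)$,
$$0\le e^{\lambda t}u(t)=\int_t^Te^{\lambda s}(-\dot u-\lambda u)\,ds\le\int_t^Te^{\lambda s}\big(\theta\cdot v(\tau(s))+S_0\big)ds .$$
Letting $\varepsilon\to0$, we find that $W=\theta\,\ell^\lambda_t$ satisfies (4.2), with $C$ independent of $t$.

By (C0), $\ell^\lambda_t$ is not zero on $(0,T)$ for some $t>0$. Lemma 4.1(b) therefore gives $\bar\sigma\ne0$ and $\theta=-\kappa\bar\sigma$ with $\kappa>0$. It also gives $\kappa\,\partial_r\ell^\lambda_t\le C$ on $(0,T)$ for all $t>0$, and hence for $t=0$. This is (O). ∎

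## 5 The critical modulus of continuity

Let $\omega:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing, with $\omega(0)=0$ and $\omega(h)/\sqrt h$ nonincreasing. Write $\zeta\in C^\omega$ if $|\zeta(t)-\zeta(s)|\le C\omega(|t-s|)$. Lipschitz functions belong to $C^\omega$, so $\zeta\in C^\omega$ if and only if $\tau\in C^\omega$.

**Theorem 5.1.** *Let $\omega$ be as above.*

(a) *If $\int_0^1\omega(h)^{-2}dh=\infty$, then no $\zeta\in C^\omega$ satisfying Hypothesis 2.1 has property (O).*

(b) *If $\int_0^1\omega(h)^{-2}dh<\infty$, then every constant $\zeta_0\in(0,T)$ is a uniform limit of functions $\zeta\in C^\omega$ that satisfy Hypothesis 2.1, for suitable constants, and satisfy (O) for every $\lambda$.*

*Proof.* The function $\epsilon(h)=\omega^{-1}(h)/h^2$ is nondecreasing. By Fubini's theorem,
$$\int_0^{h_1}\epsilon(h)\frac{dh}h=\frac12\int_0^{\omega^{-1}(h_1)}\big(\omega(s)^{-2}-h_1^{-2}\big)ds .$$
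So the integral in the theorem is finite exactly when $\sum_n\epsilon(h_n)$ is finite for one, equivalently every, geometric sequence $h_n\downarrow0$. We are free to multiply $\omega$ by a constant.

(a) Suppose that (O) holds and that $|\tau(t)-\tau(s)|\le\omega(|t-s|)$. On $(0,T)$ use the left-continuous version
$$\ell_t(r)=\lim_{h\downarrow0}\frac1h\int_{r-h}^r\ell^\lambda_t .$$
It is nonincreasing in $t$ and bounded by $M=Le^{|\lambda|T}$. It satisfies $\ell_t(\tilde r)-\ell_t(r)\le C(\tilde r-r)$ for $r\le\tilde r$. For $I=[s,t]$ put $\ell(I,r)=\ell_s(r)-\ell_t(r)$. This is the weighted occupation density of $\tau$ on $I$, and it vanishes when $r\notin\tau(I)$.

*An upper bound.* Let $I_j=[s_j,t_j]$, $1\le j\le N$, satisfy $t_j\le s_{j+1}$, and let $0<r_1\le\dots\le r_N<T$. Since
$$\ell_{s_{j+1}}(r_{j+1})\le\ell_{t_j}(r_{j+1})\le\ell_{t_j}(r_j)+C(r_{j+1}-r_j),$$
telescoping gives
$$\sum_j\ell(I_j,r_j)\le M+CT. \tag{5.1}$$

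*A lower bound.* We use the bisection scheme of [1]. Call $I=[s,t]$ an *ascent* if $\tau(s)<\tau(t)<T$, and call $h=\tau(t)-\tau(s)$ its height. Since $\min\tau<T<\tau(T)$, there is an ascent of some height $h_0$. This is generation $0$.

Let $I=[s,t]$ be an ascent of generation $n$ and height $h$. During $I$, the path spends time at least $\omega^{-1}(h/3)$ in the middle third of $[\tau(s),\tau(t)]$. So some level $r$ in that third satisfies
$$\ell(I,r)\ge e^{-|\lambda|T}\,\frac h3\,\epsilon(h/3).$$
Choose $s_*$ slightly before the first visit to $r$ in $I$, and $t_*$ slightly after the last. Then $\ell([s_*,t_*],r)=\ell(I,r)$. Record the pair $([s_*,t_*],r)$, and place $[s,s_*]$ and $[t_*,t]$ in generation $n+1$. By continuity we can arrange that both are ascents of height at least $h/4$, with total height at least $(1-2^{-n-2})h$.

All levels subsequently chosen in $[s,s_*]$ lie below $r$, and all those chosen in $[t_*,t]$ lie above $r$. So (5.1) applies to the pairs recorded in any finite number of generations. In generation $n$, each height is at least $4^{-n}h_0$ and the total height is at least $h_0/2$. Therefore
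$$e^{-|\lambda|T}\,\frac{h_0}6\sum_{n\ge0}\epsilon(4^{-n}h_0/3)\le M+CT,$$
and $\int_0^1\omega^{-2}<\infty$.

(b) Normalize $\omega(1)=1$. Let $\epsilon_n$ be the smallest number of the form $3^{-j}$, $j\ge0$, that is at least $\epsilon(3^{-n})$. Then $\epsilon_0=1$ and $\sum\epsilon_n<\infty$. Each ratio $k_n=\epsilon_{n-1}/\epsilon_n$ is an odd integer.

A *cell* is a square with an ordered pair of opposite corners, its entry and exit. Peano's rule divides a cell into nine cells, chained exit to entry, that lead from the original entry to the original exit. Start with the unit square, directed from $(0,0)$ to $(1,1)$, and assign to it the time interval $[0,1]$. At step $n$, apply Peano's rule to every cell, and replace each new cell by $k_n$ copies with alternating directions. Because $k_n$ is odd, the cells still form a chain. Divide each time interval into $9k_n$ equal parts accordingly.

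The polygonal paths through the entries and exits converge uniformly to a continuous curve $\Gamma$. An interval of generation $n$ has length $9^{-n}\epsilon_n$, and $\Gamma$ maps it into its cell, which has side $3^{-n}$. At each later step, all subsquares of this cell receive equal time. Hence the image of Lebesgue measure on the interval is $\epsilon_n$ times area measure on the cell.

Put $\Psi=(\Gamma_1+\Gamma_2)/2$. It takes values in $[0,1]$, with $\Psi(0)=0$ and $\Psi(1)=1$. Its occupation density on an interval of generation $n$ is a tent function
$$2\epsilon_n\big(3^{-n}-2|r-r_0|\big)_+,$$
whose Lipschitz constant is $4\epsilon_n$. Up to a null set, each $[t,1]$ is a disjoint union of such intervals, with at most $9k_n$ from each generation $n\ge1$. So the occupation density of $\Psi$ on $[t,1]$ has supremum and Lipschitz constant at most
$$\sum_{n\ge1}36\,k_n\epsilon_n=36\sum_{n\ge0}\epsilon_n<\infty .$$

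Next, suppose that $\omega^{-1}(3^{-n-1})<|t-s|\le\omega^{-1}(3^{-n})$. Since $\omega^{-1}(3^{-n})\le9^{-n}\epsilon_n$, the times $s,t$ lie in equal or adjacent intervals of generation $n$. Thus
$$|\Psi(t)-\Psi(s)|\le2\cdot3^{-n}\le6\,\omega(|t-s|).$$

For large $N$ define
$$\tau(t)=\zeta_0+\frac TN\Big(j+\Psi\Big(\frac{Nt}T-j\Big)\Big),\qquad \frac{jT}N\le t\le\frac{(j+1)T}N,\quad 0\le j<N .$$
Then $\zeta\in C^\omega$, $|\zeta-\zeta_0|\le T/N$ and $\tau(0)<T$. The densities $\ell^0_t$ are bounded and Lipschitz, uniformly in $t$. In particular, Hypothesis 2.1 holds. The identity
$$\ell^\lambda_t=e^{\lambda t}\ell^0_t+\lambda\int_t^Te^{\lambda s}\ell^0_s\,ds$$
gives (O) for every $\lambda$. ∎

Combining Lemma 2.2 with Theorems 4.1, 4.3 and 5.1 answers the question of the introduction.

**Corollary 5.1.** *Let $\omega$ be as above.*

(a) *Assume Hypothesis 2.1, $\zeta\in C^\omega$ and $\int_0^1\omega^{-2}=\infty$. A deterministic, time-independent Lipschitz driver has the comparison property if and only if it satisfies (i)–(vi). This applies in particular to every $1/2$-Hölder $\zeta$ satisfying Hypothesis 2.1.*

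(b) *If $\int_0^1\omega^{-2}<\infty$, there are $\zeta\in C^\omega$ satisfying Hypothesis 2.1 and $\kappa>0$ such that $g(z)-\kappa g(\hat z')+y'$ has the comparison property for every Lipschitz $g$.*

**Remark 5.1.** Property (O) is not peculiar to our construction. Let $w$ be a sample path of a fractional Brownian motion with Hurst index $H<1/4$, regarded as a deterministic function. By [5, Theorem 1.7], almost surely, for every integer $n\ge1$ and every $\varrho<1/(2H)$,
$$\sup_{0\le t\le T}\Big|\int_t^Te^{ix(ns+w_s)}ds\Big|\le C(1+|x|)^{-\varrho}.$$
Take $\varrho>2$ and use Fourier inversion. It follows that, for $\zeta_0\in(0,T)$ and large $n$, the anticipation $\zeta=\zeta_0+w/n$ satisfies Hypothesis 2.1 and (O).

**Remark 5.2.** Time independence cannot be dropped from Corollary 5.1(a). Let $\zeta(s)=\max(T-2s,T/3)$ and $\kappa(s)=\kappa_0(T/3-s)_+$. The sufficiency proof of Theorem 4.2 applies to $g(z)-\kappa(s)g(\hat z')+y'$, with $\kappa\ell^\lambda_t$ replaced by
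$$\kappa_0\,e^{T-r}\,(r-2T/3)_+\,1_{\{r\le T-t\}}.$$
This function is one-sided Lipschitz uniformly in $t$, so comparison holds for small $\kappa_0$.

**Remark 5.3.** When (O) holds, we have classified only the additive drivers of Theorem 4.2. We do not claim a complete list of the drivers in $\mathcal C$ in that case.
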